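\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\UD}{Uniform}
\DeclareMathOperator{\BD}{Bernoulli}

\title{\bf A Short Proof of Instrumental Variable Identification\\
of Distributional Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable can reveal how a binary treatment changes the whole
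distribution of a response. \citet{kp2024} characterize the two interventional
cumulative distribution functions (CDFs) as the only pair whose probability
integral transform residual is uniform and independent of the instrument. We
give a proof in two short steps. It treats both of their rank hypotheses at once
and obtains uniformity from independence without calculation. One correction to
the statement is unavoidable. Their relevance assumption is printed for
functions of the hidden confounder, but their proof applies it to functions of
the confounder and the response noise. We prove the theorem with the assumption
as applied, and we show by a counterexample that it is false with the assumption
as printed. Under the printed hypotheses, we prove one implication in general
and give a necessary and sufficient condition for the other.
\end{abstract}

\section{Introduction}

A treatment may change the spread or the tails of a response while leaving its
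mean intact. To detect such effects under hidden confounding, one needs to
identify the distribution of the response under each treatment, and instrumental
variables (IVs) are a standard way to do so. In the IV quantile regression
(IVQR) model, \citet{ch2005,ch2013} show that rank similarity makes the rank of
the observed response uniform and independent of the instrument. For binary
treatments, \citet{vx2017} identify the map between the two potential outcomes,
and \citet{wuthrich2020} gives closed forms for the IVQR estimands. Our subject
is Theorem~1 of \citet{kp2024}. It states that, in a structural causal model
(SCM), the interventional CDFs $(F_0^*,F_1^*)$ form the only pair $(F_0,F_1)$
for which the residual $F_D(Y)$ is uniform and independent of the instrument.
The original proof verifies each of the two properties under each of two rank
hypotheses, which takes four separate calculations.

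Here we replace these calculations by a single identity between conditional
expectations (Theorem~\ref{thm:id}). The main observation is that relevance,
which the original proof reserves for uniqueness, can also be applied to the
true pair. Uniformity then follows from independence.

We do not prove the theorem word for word, because word for word it is false
(Example~\ref{ex:counter}). The original proof uses relevance for a larger class
of functions than the printed assumption allows. Theorem~\ref{thm:id} contains
the full result with relevance as it is used there, and it contains the printed
statement when the response has no noise of its own. All remaining cases of the
printed statement are settled by Theorem~\ref{thm:sharp}, which determines
exactly the models in which the conclusion holds.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:asmp} states the
assumptions and Section~\ref{sec:id} the identification result.
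Section~\ref{sec:printed} deals with the printed statement,
Section~\ref{sec:relation} compares the arguments with earlier ones, and
Section~\ref{sec:discussion} concludes. The short proof is in
Appendix~\ref{proof:id} and can be read directly after Theorem~\ref{thm:id}.

\section{Interventional distributions}\label{sec:setting}

We work in the model of \citet{kp2024}, with instrument $Z\in\RR^{d_Z}$, hidden
confounder $H\in\RR^{d_H}$, treatment $D\in\{0,1\}$ and response $Y\in\RR$.

\begin{setting}[IV-SCM]\label{setting}
For measurable functions $f,g_0,g_1$ and noise variables $N_D,N_Y$, let
\[
D\coloneqq f(Z,H,N_D),\qquad Y_d\coloneqq g_d(H,N_Y)\quad(d\in\{0,1\}),\qquad
Y\coloneqq Y_D,
\]
where $Z\indep H$, $(Z,N_D)\indep N_Y\mid H$, and each $Y_d$ is absolutely
continuous.
\end{setting}

Given $H$, the pair $(Z,D)$ is a function of $(Z,N_D)$ and the pair $(Y_0,Y_1)$
is a function of $N_Y$. Hence
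\begin{equation}\label{eq:ci}
(Z,D)\indep(Y_0,Y_1)\mid H.
\end{equation}

\begin{definition}[Interventional CDFs and ranks]
In Setting~\ref{setting}, the \emph{interventional CDF} $F_d^*$ is the CDF of
$Y_d$, that is, of $Y$ under $\operatorname{do}(D=d)$. We write
\[
U_d\coloneqq F_d^*(Y_d),\qquad R\coloneqq F_D^*(Y)=U_D,\qquad
\pi\coloneqq\Ex[D\mid H]
\]
for the \emph{ranks}, the \emph{true residual} and the \emph{propensity}. The
set of all continuous CDFs on $\RR$ is denoted by $\calF$.
\end{definition}

We use the probability integral transform in its classical form: if a random
variable $T$ has a continuous CDF $K$, then $K(T)\sim\UD(0,1)$. In particular,
$U_0$ and $U_1$ are uniform.

\section{Identifying the interventional CDFs}

\subsection{Identification assumptions}\label{sec:asmp}

The first assumption collects the two alternative rank hypotheses of
\citet[Theorem~1]{kp2024}, without change.

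\begin{assumption}[Rank hypotheses]\label{asmp:rank}
In Setting~\ref{setting}, at least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Rank similarity}: $R\indep D\mid H$.
\item[(b)] \emph{Conditional rank similarity with propensity-conditioned
exclusion}: $R\indep D\mid\pi$ and $Z\indep Y\mid D,\pi$.
\end{enumerate}
\end{assumption}

For relevance, it matters on which variable the coefficients may depend, so we
record this variable in the notation.

\begin{definition}[Relevance]
For a random variable $X$, condition $\Rel(X)$ holds if, for all bounded
measurable real-valued functions $m$ and $k$,
\[
m(X)+k(X)D\indep Z\quad\Longrightarrow\quad k(X)=0\text{ almost surely.}
\]
\end{definition}

Assumption~3 of \citet{kp2024} is printed as $\Rel(H)$. Their proof
(Appendix~D.1 there) applies it with
$k=F_1(g_1(H,N_Y))-F_0(g_0(H,N_Y))$ and concludes that $k$ vanishes
$\Prob_{(H,N_Y)}$-almost surely. It is thus used as $\Rel(H,N_Y)$. The two
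conditions agree when $N_Y$ is constant, as in the next example.

\begin{example}[Threshold selection]
Let $Z,H\sim\UD(0,1)$ be independent, $D\coloneqq\1(H\le Z)$ and
$Y\coloneqq H+D$. Then $R=H$, so rank similarity holds. For $r\in\RR$,
\[
\Prob(m(H)+k(H)D\le r\mid Z=z)=\Prob(m(H)\le r)
+\int_0^z\big[\1(m(h)+k(h)\le r)-\1(m(h)\le r)\big]\,\mathrm{d}h .
\]
If $m(H)+k(H)D\indep Z$, the integrand vanishes almost everywhere for every
rational $r$, which forces $k(H)=0$ almost surely. So $\Rel(H)$ holds.
\end{example}

\subsection{Identification result}\label{sec:id}

We say that $X$ \emph{determines the potential outcomes} if $Y_0$ and $Y_1$ are
measurable functions of $X$. The following theorem is proved in
Appendix~\ref{proof:id}.

\begin{theorem}[Identification]\label{thm:id}
In Setting~\ref{setting}, suppose that Assumption~\ref{asmp:rank} holds and that
$\Rel(X)$ holds for some $X$ that determines the potential outcomes. Then, for
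all $F_0,F_1\in\calF$,
\begin{equation}\label{eq:id}
F_D(Y)\indep Z\ \text{ and }\ F_D(Y)\sim\UD(0,1)
\quad\iff\quad (F_0,F_1)=(F_0^*,F_1^*).
\end{equation}
\end{theorem}

The choice $X=(H,N_Y)$ gives the theorem of \citet{kp2024} with relevance as
they use it. If $g_0$ and $g_1$ do not depend on $N_Y$, the choice $X=H$ gives
their theorem as printed.

The proof runs as follows. Both rank hypotheses say that $R$ is conditionally
independent of $(Z,D)$ given some function of $H$, and so $R\indep Z$. By
relevance, any residual that is independent of $Z$ equals both $F_0(Y_0)$ and
$F_1(Y_1)$. It is therefore uniform exactly when both CDFs are correct.

\subsection{Identification under the printed assumptions}\label{sec:printed}

Condition $\Rel(H)$ alone does not imply \eqref{eq:id}. The reason is that
opposite effects of the instrument in two strata of $H$ can cancel over a whole
interval of ranks. The treatment mechanism below belongs to the family in
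\citet[Example~2]{kp2024}.

\begin{example}[Failure of the printed statement]\label{ex:counter}
Let $Z,H\sim\BD(1/2)$ and $N_D,N_Y\sim\UD(0,1)$ be jointly independent. Put
$D\coloneqq\1(N_D\le p(H,Z))$, where
\[
p(0,0)=p(1,0)=0.5,\qquad p(0,1)=0.9,\qquad p(1,1)=0.3.
\]
Let $g_0(h,\cdot)=g_1(h,\cdot)$ be the quantile function of the density $\rho_h$
on $(0,1)$, where $\rho_0$ equals $2/3$ on $(0,1/2]$ and $4/3$ on $(1/2,1)$, and
$\rho_1\coloneqq2-\rho_0$. This model satisfies Setting~\ref{setting}, both
parts of Assumption~\ref{asmp:rank} and $\Rel(H)$, and both interventional
distributions are $\UD(0,1)$. However, the left-hand side of \eqref{eq:id} also
holds for the CDFs $F_0,F_1$ with quantile functions
\[
q_d(t)\coloneqq t+(2d-1)\,t\,\max\{1/2-t,\,0\},\qquad t\in[0,1].
\]
These claims are verified in Appendix~\ref{proof:counter}.
\end{example}

The next condition rules out such cancellation. It asks that the instrument
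affect the treatment somewhere in every interval of ranks.

\begin{assumption}[Local relevance]\label{asmp:local}
In Setting~\ref{setting}, for all $0\le a<b\le1$ there is $u\in(a,b]$ such that
$D\,\1(a<R\le u)$ is not independent of $Z$.
\end{assumption}

This is exactly what the printed statement lacks, as we prove in
Appendix~\ref{proof:sharp}.

\begin{theorem}[Sharp identification]\label{thm:sharp}
In Setting~\ref{setting}, suppose that Assumption~\ref{asmp:rank} holds. Suppose
also that $\Rel(H)$ holds, or merely that $0<\pi<1$ almost surely. Then:
\begin{enumerate}
\item[(i)] The implication ``$\Leftarrow$'' in \eqref{eq:id} holds.
\item[(ii)] The implication ``$\Rightarrow$'' in \eqref{eq:id} holds for all
$F_0,F_1\in\calF$ if and only if Assumption~\ref{asmp:local} holds.
\end{enumerate}
\end{theorem}

The difference between the relevance conditions matters for binary instruments.
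These are outside the reach of both the original argument and
Theorem~\ref{thm:id}, but Theorem~\ref{thm:sharp} covers them. The proof of the
next result is in Appendix~\ref{proof:binary}.

\begin{proposition}[Binary instruments]\label{prop:binary}
In Setting~\ref{setting}, let $Z\in\{0,1\}$ with $0<\Prob(Z=1)<1$, and write
$p(H,Z)\coloneqq\Ex[D\mid H,Z]$.
\begin{enumerate}
\item[(i)] $\Rel(X)$ fails for every $X$ that determines the potential outcomes.
\item[(ii)] If $p(H,1)>p(H,0)$ almost surely, then $0<\pi<1$ almost surely and
Assumption~\ref{asmp:local} holds.
\end{enumerate}
\end{proposition}

\subsection{Relation to the original proof and the IVQR model}
\label{sec:relation}

The uniqueness argument for Theorem~\ref{thm:id}, which writes the residual as
$m+kD$ and applies relevance, is due to \citet{kp2024}. Our simplification
concerns the other implication, which takes up most of their proof. Their two
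calculations for independence become one application of the contraction property
of conditional independence \citep{dawid1979}. Their two calculations for
uniformity are not needed at all. The resulting proof uses no propensity-weighted
mixtures, generalized inverses or auxiliary lemmas.

In the IVQR model, the analogue of ``$\Leftarrow$'' under rank similarity is due
to \citet{ch2005}; see also \citet[Theorem~1]{ch2013}. That result starts from
equality of the conditional laws of $U_0$ and $U_1$, and it does not address
Assumption~\ref{asmp:rank}(b). Uniqueness is obtained there by a separate
argument, from densities and rank conditions on a Jacobian
\citep[Theorem~2]{ch2013}.

The closest predecessor of Theorem~\ref{thm:sharp}(ii) is the work of
\citet{vx2017}. Under rank invariance, they match the changes that the
instrument induces in the sub-distribution functions of the two treatment
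groups. Without a selection equation, their identification criterion is
piecewise strict monotonicity of these changes. Equation~\eqref{eq:match} below
is a version of their matching relation. We compare the arc lengths of its two
sides, which requires no piecewise monotonicity.

\section{Discussion and outlook}\label{sec:discussion}

The proof of Theorem~\ref{thm:id} shows that its hypotheses force rank
invariance, $U_0=U_1$ almost surely. This explains why uniformity needs no
separate proof. It also shows that models which are rank similar but not rank
invariant call for a weaker notion of relevance. By Theorem~\ref{thm:sharp},
local relevance is the weakest possible one when $0<\pi<1$.

Our results concern identification within the full class $\calF$. The estimator
of \citet{kp2024} searches over a smaller class built from Bernstein
polynomials. Example~\ref{ex:counter} does not decide whether $\Rel(H)$ suffices
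for uniqueness within that class, and we leave this question open.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:id}}\label{proof:id}

\begin{proof}
\emph{Step 1: The true residual is independent of $Z$.}
Put $S\coloneqq H$ in case~(a) of Assumption~\ref{asmp:rank} and
$S\coloneqq\pi$ in case~(b). In both cases $R\indep D\mid S$ and
$Z\indep Y\mid D,S$. In case~(a), the latter follows from \eqref{eq:ci} by
conditioning also on $D$. Since $R$ is a function of $(D,Y)$, for all $t\in\RR$,
\[
\Prob(R\le t\mid Z,D,S)=\Prob(R\le t\mid D,S)=\Prob(R\le t\mid S).
\]
The right-hand side is a function of $H$ and hence independent of $Z$. Taking
expectations given $Z$ yields $\Prob(R\le t\mid Z)=\Prob(R\le t)$, so
$R\indep Z$.

\medskip\noindent
\emph{Step 2: Both implications.}
Let $F_0,F_1\in\calF$ be any pair with $F_D(Y)\indep Z$. In
$F_D(Y)=F_0(Y_0)+\big(F_1(Y_1)-F_0(Y_0)\big)D$, both coefficients are bounded
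measurable functions of $X$. So $\Rel(X)$ gives
\begin{equation}\label{eq:collapse}
F_D(Y)=F_0(Y_0)=F_1(Y_1)\quad\text{almost surely.}
\end{equation}
By Step~1, this applies to $(F_0^*,F_1^*)$. Thus $R=U_0$ is uniform, which
proves ``$\Leftarrow$''. For ``$\Rightarrow$'', \eqref{eq:collapse} shows that
each $F_d(Y_d)$ is uniform. As $F_d$ is nondecreasing, for all $y\in\RR$,
\begin{equation}\label{eq:sandwich}
F_d(y)=\Prob\big(F_d(Y_d)<F_d(y)\big)\le\Prob(Y_d\le y)
\le\Prob\big(F_d(Y_d)\le F_d(y)\big)=F_d(y).
\end{equation}
Hence $F_d=F_d^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{proof:sharp}

\begin{proof}
The nonnegative variables $\1(\pi=0)D$ and $\1(\pi=1)(1-D)$ have mean zero, so
they vanish almost surely and are independent of $Z$. Hence $\Rel(H)$ implies
$0<\pi<1$ almost surely, and we use only this property.

\medskip\noindent
\emph{Step 1: Part (i).}
Step~1 of Appendix~\ref{proof:id} does not use relevance, so $R\indep Z$. With
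$S$ as there, $\Ex[D\mid R,S]=\Ex[D\mid S]=\pi$, and \eqref{eq:ci} gives
$\Ex[D\mid Y_0,Y_1,H]=\pi$. Inverse probability weighting \citep{ht1952} now
yields, for $t\in[0,1]$,
\[
\Prob(R\le t)=\Ex\Big[\frac D\pi\,\1(R\le t)\Big]
=\Ex\Big[\frac D\pi\,\1(U_1\le t)\Big]=\Prob(U_1\le t)=t.
\]

\noindent
\emph{Step 2: Local relevance as a property of a curve.}
For $u\in[0,1]$, define the elements
\[
C(u)\coloneqq\Prob(D=1,\,R\le u\mid Z),\qquad
\Gamma(u)\coloneqq C(u)-\Ex[C(u)]
\]
of $L^1(\Prob)$. For $a<u$, we have $\Gamma(u)=\Gamma(a)$ if and only if
$D\,\1(a<R\le u)\indep Z$. So Assumption~\ref{asmp:local} says that $\Gamma$ is
constant on no interval $[a,b]$ with $a<b$. By part~(i),
$\|\Gamma(u)-\Gamma(a)\|_1\le2|u-a|$ and, for all $v_0,v_1\in[0,1]$,
\begin{equation}\label{eq:threshold}
\Prob(R\le v_D\mid Z)=v_0+C(v_1)-C(v_0).
\end{equation}

\noindent
\emph{Step 3: Sufficiency in part (ii).}
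Let Assumption~\ref{asmp:local} hold, let $F_D(Y)$ be uniform and independent of
$Z$, and let $G_d$ be the CDF of $F_d(Y_d)$. For every $t$,
\[
0=\Prob(F_D(Y)=t)=\Ex\big[(1-\pi)\1(F_0(Y_0)=t)+\pi\1(F_1(Y_1)=t)\big].
\]
As $0<\pi<1$, each $G_d$ is therefore continuous, with $G_d(0)=0$.

Fix $t\in[0,1]$. The events $\{F_d(Y_d)\le t\}$ and $\{U_d\le G_d(t)\}$ are
nested, because $F_d$ and $F_d^*$ are nondecreasing. Both have probability
$G_d(t)$, so they agree up to a null set. Now \eqref{eq:threshold} gives
\begin{equation}\label{eq:level}
t=\Prob(F_D(Y)\le t\mid Z)=G_0(t)+C(G_1(t))-C(G_0(t)).
\end{equation}
Subtracting expectations, we obtain
\begin{equation}\label{eq:match}
\Gamma\circ G_0=\Gamma\circ G_1\quad\text{on }[0,1].
\end{equation}
Let $L(u)$ be the length of $\Gamma$ on $[0,u]$, that is,
\[
L(u)\coloneqq\sup\Big\{\sum_{i=1}^n\|\Gamma(u_i)-\Gamma(u_{i-1})\|_1\;:\;
n\ge1,\ 0\le u_0\le\dots\le u_n\le u\Big\}\le2u.
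\]
For $a<u\le b$ we have $L(b)\ge L(a)+\|\Gamma(u)-\Gamma(a)\|_1$, so $L$ is
strictly increasing by Step~2. The function $G_d$ is nondecreasing and maps
$[0,t]$ onto $[0,G_d(t)]$. Hence the nondecreasing finite sequences in
$[0,G_d(t)]$ are exactly the images of those in $[0,t]$, and $L(G_d(t))$ is the
length of $\Gamma\circ G_d$ on $[0,t]$. By \eqref{eq:match},
$L(G_0(t))=L(G_1(t))$, and so $G_0(t)=G_1(t)$. By \eqref{eq:level}, this common
value is $t$. Thus each $F_d(Y_d)$ is uniform, and \eqref{eq:sandwich} gives
$F_d=F_d^*$.

\medskip\noindent
\emph{Step 4: Necessity in part (ii).}
Suppose that $\Gamma$ is constant on $[a,b]$ with $a<b$. Choose an increasing
homeomorphism $\psi$ of $[0,1]$ that fixes every point outside $(a,b)$ and is
not the identity. Put $T\coloneqq(1-D)R+D\psi(R)$. By \eqref{eq:threshold}, for
$t\in[0,1]$,
\[
\Prob(T\le t\mid Z)=t+C(\psi^{-1}(t))-C(t).
\]
This is almost surely constant because $\Gamma(\psi^{-1}(t))=\Gamma(t)$. So
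$T\indep Z$. Since $R$ and $\psi(R)$ have no atoms, the CDF $K$ of $T$ is
continuous, with $K(0)=0$ and $K(1)=1$. Therefore
\[
F_0\coloneqq K\circ F_0^*\qquad\text{and}\qquad
F_1\coloneqq K\circ\psi\circ F_1^*
\]
belong to $\calF$, and $F_D(Y)=K(T)$ is uniform and independent of $Z$. Each
$F_d^*$ attains every value in $(0,1)$. If $(F_0,F_1)$ were the true pair, both
$K$ and $K\circ\psi$ would thus be the identity on $(0,1)$, contrary to the
choice of $\psi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:binary}}\label{proof:binary}

\begin{proof}
(i) For $c\in[0,1]$, put $T_c\coloneqq D\,\1(U_1\le c)+(1-D)\1(U_1>c)$. This
variable has the form $m(X)+k(X)D$ with $m$ bounded and $|k|=1$. The map
$c\mapsto\operatorname{Cov}(T_c,Z)$ is continuous because $U_1$ is uniform.
Since $T_0=1-D$ and $T_1=D$ almost surely, its values at $0$ and $1$ sum to
zero, so it vanishes at some $c$. Uncorrelated binary variables are independent.
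Hence $T_c\indep Z$ for this $c$, and $\Rel(X)$ fails.

(ii) As $Z\indep H$, the propensity $\pi$ is an average of $p(H,0)$ and $p(H,1)$
with positive weights. It lies strictly between them, so $0<\pi<1$ almost
surely. For $0\le a<b\le1$, put $w(H)\coloneqq\Prob(a<U_1\le b\mid H)$. By
\eqref{eq:ci} and $Z\indep H$,
\[
\Prob(D=1,\,a<R\le b\mid Z=z)=\Ex[p(H,z)\,w(H)].
\]
Since $w(H)\ge0$ has mean $b-a>0$, this is strictly larger for $z=1$ than for
$z=0$. So Assumption~\ref{asmp:local} holds with $u=b$.
\end{proof}

\subsection{Proof of the statements in Example~\ref{ex:counter}}
\label{proof:counter}

\begin{proof}
\emph{Step 1: The printed assumptions hold.}
The variable $Y=Y_0=Y_1$ has density $(\rho_0+\rho_1)/2=1$ on $(0,1)$. So
Setting~\ref{setting} holds, both interventional distributions are uniform, and
$R=Y$. By \eqref{eq:ci}, $R\indep D\mid H$ and $Z\indep Y\mid D,H$. The
propensity $\pi=0.7-0.3H$ generates the same $\sigma$-algebra as $H$, so both
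parts of Assumption~\ref{asmp:rank} hold.

To verify $\Rel(H)$, suppose that $T\coloneqq m(H)+k(H)D$ is independent of $Z$.
For a Borel set $B$ and $h\in\{0,1\}$, put
$e_h\coloneqq\1(m(h)+k(h)\in B)-\1(m(h)\in B)$. Then
\[
0=\Prob(T\in B\mid Z=1)-\Prob(T\in B\mid Z=0)=0.2\,e_0-0.1\,e_1.
\]
As $e_0,e_1\in\{-1,0,1\}$, both are zero. Taking $B=\{m(h)\}$ gives $k(h)=0$ for
each $h$.

\medskip\noindent
\emph{Step 2: A second pair has a uniform and independent residual.}
For $y\in[0,1/2]$ and both values of $z$,
\[
\Prob(D=1,\,Y\le y\mid Z=z)=\frac{p(0,z)+2p(1,z)}{3}\,y=\frac y2 .
\]
Since $Y$ is uniform and independent of $Z$, also
$\Prob(D=0,\,Y\le y\mid Z=z)=y/2$. Each $q_d$ is continuous, fixes $0$ and every
point of $[1/2,1]$, and has derivative at least $1/2$ on $(0,1/2)$. It is
therefore an increasing homeomorphism of $[0,1]$, and its inverse extends to a
CDF $F_d\in\calF$. For $t\in(0,1)$,
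\[
\Prob(F_D(Y)\le t\mid Z)=\Prob(Y\le q_D(t)\mid Z)=
\begin{cases}
\tfrac12q_0(t)+\tfrac12q_1(t)=t, & t\le1/2,\\[2pt]
\Prob(Y\le t\mid Z)=t, & t>1/2.
\end{cases}
\]
So $F_D(Y)$ is uniform and independent of $Z$. Yet $q_1(1/4)=5/16$, and thus
$F_1(5/16)=1/4\ne5/16=F_1^*(5/16)$.
\end{proof}

\end{document}
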